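# A Sharp Hop Threshold for Bilinear Scoring Function Search on Paths of Distinct Relations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bilinear scoring functions answer a multi-hop query on a knowledge graph (KG) by multiplying relation matrices. AutoBLM searches for these matrices through a $K\times K$ structure matrix, and has been tested on queries of two and three hops. In this paper, we determine how many hops its search space can express. We consider queries whose relations are distinct, allow any embedding dimension, and let $K$ grow. The threshold is $\mathrm eK$, where $\mathrm e=2.718\ldots$. First, at every length of at least $(\mathrm e+\varepsilon)K$, there is a KG of factorial size on which every structure has exponentially small mean reciprocal rank. Then, we construct one structure that can fit all but an $O(1/K)$ fraction of any set of such queries, on any KG, up to length $(\mathrm e-\varepsilon)K$. Finally, structures that are closed under products and transposes, as the complex and quaternion designs are, already fail on some KG at length $(1/4+\varepsilon)K$. For large $K$, the best structure therefore reaches more than ten times as many hops as any closed design.

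**Index Terms**—Knowledge graph, Scoring function search, Multi-hop query, Expressiveness, Polynomial identities

## 1 Introduction

A knowledge graph (KG) stores facts as triples $(h,r,t)$, each linking a head entity to a tail entity through a relation. A multi-hop query asks which entities are reached from $h$ along a sequence of relations. Bilinear models (BLMs) represent each relation by a matrix, and score such a query with the product of these matrices [9].

The form of the matrices matters. Dense matrices [3] can encode the whole graph, but they need quadratically many parameters. Diagonal matrices [4], [5] are cheap, but they commute and so ignore the order of the relations [10]. Zhang, Yao and Kwok [1] proposed AutoBLM, which searches among forms lying between these extremes. An embedding is cut into $K$ chunks, and a $K\times K$ structure matrix specifies which signed chunk fills each block of the relation matrix. They studied expressiveness on single triples, and found structures that outperform earlier models on two-hop and three-hop queries.

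We ask how far this can go: *with unlimited search and unlimited embedding dimension, how many hops can $K$ chunks answer?* We settle the question asymptotically for *simple* queries, in which no relation is repeated. Our contributions are as follows.

- We prove a lower bound for the whole search space. At every length of at least $\mathrm eK+2\ln K+x$, one KG holds the mean reciprocal rank (MRR) of all structures to at most $3(1+x)\mathrm e^{-x/3}$.
- We show that, for large $K$, structures closed under products and transposes suffer such a collapse at $(1/4+\varepsilon)K$ hops.
- As our main result, we construct a structure that matches the first bound. For large $K$, it can attain MRR $1-O(1/K)$ on every KG and every set of simple queries with at most $(\mathrm e-\varepsilon)K$ hops. Its relation matrices are essentially a fixed random sign matrix times a diagonal matrix.

These are results on expressiveness. The embeddings may depend on the KG and on the queries, and no claim is made about training or generalization.

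**Notations.** We write $[n]=\{1,\dots,n\}$ and $(n)_k=n(n-1)\cdots(n-k+1)$. Table 1 collects the other main symbols.

*Table 1: Main symbols.*

| symbol | meaning |
|---|---|
| $\mathcal E,\ \mathcal R,\ \mathcal Q$ | entities, relations, query set |
| $K,\ d,\ L$ | number of chunks, embedding dimension, number of hops |
| $\mathbf A\in\mathcal A_K$ | structure matrix in the search space |
| $\mathfrak S_L$ | orderings of $[L]$ |
| $\mathbf u_k$ | $k$th standard basis vector of $\mathbb R^K$ |
| $\mathbb I(\cdot)$ | indicator of a statement |

## 2 Background and Related Works

### 2.1 Scoring Functions and Their Search Space

Let $K$ divide $d$, and split a relation embedding $\mathbf r\in\mathbb R^d$ into equal chunks $\mathbf r_{(1)},\dots,\mathbf r_{(K)}$.

**Definition 1 (Search space [1], [2]).** Let $\mathcal A_K=\{0,\pm1,\dots,\pm K\}^{K\times K}$. For $\mathbf A\in\mathcal A_K$, the relation matrix $g(\mathbf A,\mathbf r)$ has $K\times K$ blocks. Block $(i,j)$ is $\operatorname{sign}(A_{ij})\operatorname{diag}(\mathbf r_{(|A_{ij}|)})$ if $A_{ij}\ne0$, and zero otherwise.

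With $K=4$, this space contains DistMult [4], ComplEx [5], Analogy [6], SimplE [7] and QuatE [8]. The *degeneracy filter* of [1] keeps $\mathbf A$ when $\det\mathbf A\neq0$ and each of $1,\dots,K$ occurs among the $|A_{ij}|$.

The expressiveness results in [1], [5], [7], [11], [12] concern single triples. For example, ComplEx and SimplE fit the triples of every KG once $d$ is large enough.

### 2.2 Multi-hop Query

A *path* is a sequence $p=(r_1,\dots,r_L)$ of $L\ge1$ relations. It is *simple* if these relations are distinct. At least a $1-\binom L2/|\mathcal R|$ fraction of all paths of length $L$ are simple.

For a KG $G$, let $G(h,p,t)=1$ if $t$ can be reached from $h$ along $p$, and $G(h,p,t)=0$ otherwise. As in [1], [9], an entity has the same embedding as a head and as a tail, and the score is
$$f_{\mathbf A}(h,p,t)=\mathbf h^\top g(\mathbf A,\mathbf r_1)\cdots g(\mathbf A,\mathbf r_L)\,\mathbf t. \tag{1}$$

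**Definition 2 (Best attainable MRR).** A *query set* $\mathcal Q$ is a nonempty set of triples $(h,p,t)$ with $p$ simple and $G(h,p,t)=1$. The filtered rank of such a triple is
$$1+\big|\{t':\ G(h,p,t')=0,\ f_{\mathbf A}(h,p,t')\ge f_{\mathbf A}(h,p,t)\}\big|.$$
The MRR is the mean of the reciprocal ranks over $\mathcal Q$. Its maximum over all dimensions and all real embeddings is denoted $\mathrm{MRR}^*(\mathbf A;G,\mathcal Q)$.

**Limits from commutativity.** The closest earlier work is by Hayashi and Shimbo [10]. They observed that diagonal models give equal scores to all orderings of a path, and proposed block matrices as a remedy. They did not determine the length up to which blocks suffice.

**Limits from dimension.** Shirzad et al. [13] proved that tracing long paths can require $\Omega(|\mathcal E|\log|\mathcal E|)$ bits per entity embedding. Such a bound can be met by enlarging the embeddings. Indeed, dense adjacency matrices answer all path queries with $d=|\mathcal E|$. The limits proved here hold at every dimension and precision.

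### 2.3 Polynomial Identities

A noncommutative polynomial that vanishes on a subspace of matrices is called a *weak polynomial identity*. This notion is due to Razmyslov and is surveyed in [14]. The standard polynomial
$$\sum_{\sigma\in\mathfrak S_L}\operatorname{sgn}(\sigma)\,\mathbf X_{\sigma(1)}\cdots\mathbf X_{\sigma(L)} \tag{2}$$
vanishes on any $K$-dimensional subspace when $L>K$, because it is alternating and multilinear. It vanishes on all $K\times K$ matrices when $L=2K$ [15].

One identity may spoil only a tiny fraction of the queries. Accuracy depends instead on how many identities there are, which is measured by their *codimension* [16]. Our upper bounds on the codimension use classical arguments. To our knowledge, the matching construction and the resulting threshold are new.

## 3 Limits of the Search Space

### 3.1 A Slice View of BLM

Define $K\times K$ matrices $\mathbf B_1,\dots,\mathbf B_K$ by
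$$[\mathbf B_k]_{ij}=\operatorname{sign}(A_{ij})\,\mathbb I(|A_{ij}|=k).$$
Taking the $s$th coordinate of each chunk of an embedding gives a vector in $\mathbb R^K$, which we call its $s$th *slice*. Then (1) becomes
$$f_{\mathbf A}(h,p,t)=\sum_{s=1}^{d/K}(\mathbf h^{s})^\top\mathbf X^{s}_{r_1}\cdots\mathbf X^{s}_{r_L}\mathbf t^{s},
\qquad \mathbf X^s_r=\sum_{k=1}^K r^s_k\,\mathbf B_k. \tag{3}$$
Thus, increasing $d$ only adds terms of the same form.

**Definition 3 (Order capacity).** Let $\mathcal W_L(\mathbf A)$ be the real span of the functions
$$\sigma\mapsto[\mathbf B_{w_{\sigma(1)}}\cdots\mathbf B_{w_{\sigma(L)}}]_{ij}$$
on $\mathfrak S_L$, where $w\in[K]^L$ and $i,j\in[K]$. The *order capacity* is $\rho_L(\mathbf A)=\dim\mathcal W_L(\mathbf A)/L!$.

Fix $h$, $t$ and $L$ distinct relations. By (3), the score lies in $\mathcal W_L(\mathbf A)$ as a function of their ordering, whatever $d$ is. The next Proposition turns a small capacity into a small MRR. Its proof, in Appendix A.1, counts sign patterns in the manner of [17].

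**Proposition 1.** *Let $K\ge2$ and $K^3/L!\le\rho\le1$. There are a KG $G$ with $L$ relations and a query set $\mathcal Q$ of length $L$ such that*
$$\mathrm{MRR}^*(\mathbf A;G,\mathcal Q)\le3\rho^{1/3}\ln(\mathrm e/\rho)$$
*for every $\mathbf A\in\mathcal A_K$ with $\rho_L(\mathbf A)\le\rho$.*

This KG has $\Theta(L!)$ entities, and each query has exactly one answer.

### 3.2 Lower Bound for All Structures

Only $K^{L+2}$ functions appear in Definition 3, and $L!$ overtakes this number near $L=\mathrm eK$. This gives the following bound, proved in Appendix A.2.

**Proposition 2.** *Let $K\ge2$, $x\ge0$ and $L\ge\mathrm eK+2\ln K+x$. There are a KG $G$ and a query set $\mathcal Q$ of length $L$ such that*
$$\max_{\mathbf A\in\mathcal A_K}\mathrm{MRR}^*(\mathbf A;G,\mathcal Q)\le3(1+x)\,\mathrm e^{-x/3}.$$

The structure is chosen after the KG, so the bound applies to every search algorithm over $\mathcal A_K$.

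### 3.3 Closed Structures

A natural design principle is that composing or reversing relations should again give a relation matrix.

**Definition 4 (Closed structure).** $\mathbf A$ is *closed* if the span of $\mathbf B_1,\dots,\mathbf B_K$ is closed under products and transposes.

DistMult, ComplEx, Analogy and QuatE are closed. So are the structures given by the regular representations of finite groups and of nondegenerate Clifford algebras. Closed structures fail much earlier than Proposition 2 requires, as proved in Appendix A.3.

**Proposition 3.** *For every $\varepsilon>0$ there are $c>0$ and $K_0$ with the following property. If $K\ge K_0$ and $L\ge(1/4+\varepsilon)K$, then some KG $G$ and query set $\mathcal Q$ of length $L$ satisfy $\mathrm{MRR}^*(\mathbf A;G,\mathcal Q)\le\mathrm e^{-cL}$ for every closed $\mathbf A\in\mathcal A_K$.*

## 4 An Optimal Structure

In this section, we show that the constant $\mathrm e$ in Proposition 2 cannot be lowered.

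### 4.1 Construction

Let $n=K-1$. For a sign matrix $\mathbf S\in\{\pm1\}^{n\times n}$, define
$$\mathbf A_{\mathbf S}=\begin{pmatrix}
S_{11}&2S_{12}&\cdots&nS_{1n}&0\\
\vdots&\vdots&&\vdots&\vdots\\
S_{n1}&2S_{n2}&\cdots&nS_{nn}&0\\
S_{11}&2S_{12}&\cdots&nS_{1n}&K
\end{pmatrix}. \tag{4}$$
On the first $n$ coordinates of a slice, a relation acts as $\mathbf S$ times a diagonal matrix. The last coordinate separates the head and tail roles of an entity.

The following is our main result. It is proved in Appendix A.4.

**Proposition 4.** *For every $\varepsilon>0$ there are $C$ and $K_0$ with the following property. Let $K\ge K_0$, and draw $\mathbf S$ uniformly at random. With probability at least $0.9$:*

1. *$\mathbf A_{\mathbf S}$ passes the degeneracy filter; and*
2. *for every KG and every query set $\mathcal Q$ of simple paths with lengths at most $(\mathrm e-\varepsilon)K$, there are embeddings of dimension $d\le K|\mathcal E||\mathcal Q|$ for which $f_{\mathbf A_{\mathbf S}}$ gives rank $1$ to at least a $1-C/K$ fraction of $\mathcal Q$.*

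The structure does not depend on the KG, and one embedding serves all the lengths in $\mathcal Q$.

Some loss is unavoidable once $L>K$. Consider a KG in which the even orderings of $L$ relations lead from $h$ only to $t_+$, and the odd orderings only to $t_-$. Since (2) vanishes,
$$\sum_\sigma\operatorname{sgn}(\sigma)\big(f_{\mathbf A}(h,\sigma,t_+)-f_{\mathbf A}(h,\sigma,t_-)\big)=0.$$
A perfect ranking would make every term positive. Hence, no structure is perfect on all KGs beyond $K$ hops, while a vanishing error allows almost $\mathrm eK$ hops.

### 4.2 Idea of the Proof

Assign a color $w_j\in[n]$ to each relation $j\in[L]$, and let that relation use only coordinate $w_j$. One slice can then give the ordering $\sigma$ the score
$$F_\sigma(w)=S_{1,w_{\sigma(1)}}\,S_{w_{\sigma(1)},w_{\sigma(2)}}\cdots S_{w_{\sigma(L-1)},w_{\sigma(L)}}\,S_{w_{\sigma(L)},1}. \tag{5}$$
We show that the $L!$ vectors $F_\sigma$ have nearly full rank, by proving that a weighted Gram matrix is close to the identity.

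Uniform weights on the colorings do not suffice. Exchanging two relations has no effect when they share a color, which happens with probability $1/n$. There are $\Theta(n^2)$ such exchanges, so together they contribute a constant error. Injective colorings would avoid this, but none exist when $L>n$.

We therefore use *signed* weights that behave exactly like a random injective coloring on every small set of positions. These weights handle pairs of orderings that are close. For the other pairs, a counting argument bounds the contribution of orderings that differ at $v$ positions by $v!/n^v$, up to a controlled factor. This quantity is exponentially small throughout the range $\delta n\le v\le(\mathrm e-\varepsilon)n$, for fixed $\delta>0$.

### 4.3 The Threshold

Let $\mathrm{Opt}(K,L)$ be the infimum of $\max_{\mathbf A\in\mathcal A_K}\mathrm{MRR}^*(\mathbf A;G,\mathcal Q)$ over all KGs and all query sets of simple paths of length $L$. For a constant $c>0$, Propositions 2 and 4 give
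$$\lim_{K\to\infty}\mathrm{Opt}(K,\lfloor cK\rfloor)=\begin{cases}1,&c<\mathrm e,\\0,&c>\mathrm e.\end{cases}$$
If the search is restricted to closed structures, Proposition 3 makes the limit $0$ for every $c>1/4$. The restriction thus costs a factor of at least $4\mathrm e\approx10.87$ in the number of hops.

## 5 Conclusion

In this paper, we showed that the AutoBLM search space has a sharp threshold at $\mathrm eK$ hops for queries with distinct relations. A random sign matrix times a diagonal matrix attains it, while closed structures cannot pass $K/4$ asymptotically. The construction requires large $K$, so it does not predict benchmark results at $K=4$. It remains open whether Proposition 4 extends to paths with repeated relations, and whether the collapse in Proposition 2 occurs on KGs of size polynomial in $K$.

## Appendix A: Proofs

### A.1 Proposition 1

#### A.1.1 Auxiliary Lemma

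We use the following consequence of Sauer's lemma.

**Lemma 1 ([18]).** *Let $\xi_1,\dots,\xi_m$ be linear forms on a real vector space of dimension at most $P$, where $0<P\le m$. The vector $(\mathbb I(\xi_i\ge0))_{i\le m}$ takes at most $(\mathrm em/P)^P$ values.*

#### A.1.2 Proof of Proposition 1

Put $N=L!$, $T=\lceil\rho^{-1/3}\rceil\le2\rho^{-1/3}$ and $\beta=\ln(\mathrm e/\rho)\ge1$.

The relations are $1,\dots,L$. The entities are $T$ *targets*, together with all sequences of fewer than $L$ distinct relations. Let $h$ be the empty sequence. Choose a target $\phi(\sigma)$ independently and uniformly for each $\sigma\in\mathfrak S_L$.

For a sequence $p$ and a relation $j$ not in $p$, add the triple $(p,j,pj)$ if $|p|<L-1$, and the triple $(p,j,\phi(pj))$ if $|p|=L-1$. The query $(h,\sigma)$ then has the single answer $\phi(\sigma)$. Let $\mathcal Q=\{(h,\sigma,\phi(\sigma)):\sigma\in\mathfrak S_L\}$.

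Suppose that $\rho_L(\mathbf A)\le\rho$. For any embeddings, the table of scores $f_{\mathbf A}(h,\sigma,t)$ over all orderings and targets lies in $\mathcal W_L(\mathbf A)^T$. This space does not depend on $\phi$, and its dimension is at most $T\rho N$.

For each $\sigma$, sort the targets by decreasing score, breaking ties by index. Call the resulting $N$ lists a *profile*. The filtered rank of $\phi(\sigma)$ is at least its position in its list.

A profile is determined by at most $NT^2$ linear comparisons. Also, $|\mathcal A_K|=(2K+1)^{K^2}\le\mathrm e^{K^3}$. By Lemma 1, the logarithm of the number of profiles, over all the structures in question, is at most
$$K^3+T\rho N\ln(\mathrm eT/\rho)\le\rho N+4\rho^{2/3}N\beta\le5\rho^{2/3}N\beta.$$

For a fixed profile, the $N$ reciprocal positions are independent and lie in $[0,1]$. Each has mean at most $(1+\ln T)/T\le\rho^{1/3}\beta$. By Hoeffding's inequality, their average exceeds $3\rho^{1/3}\beta$ with probability at most $\exp(-8\rho^{2/3}N\beta^2)$. A union bound gives one $\phi$ for which no profile exceeds this value. ∎

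### A.2 Proposition 2

Using $L!\ge(L/\mathrm e)^L$ and $s\le\mathrm e^{s-1}$, every $\mathbf A\in\mathcal A_K$ satisfies
$$\rho_L(\mathbf A)\le\frac{K^{L+2}}{L!}\le K^2\Big(\frac{\mathrm eK}{L}\Big)^L\le K^2\mathrm e^{\mathrm eK-L}\le\mathrm e^{-x}.$$
The same chain gives $K^3/L!\le\mathrm e^{-x}$. Apply Proposition 1 with $\rho=\mathrm e^{-x}$. ∎

### A.3 Proposition 3

#### A.3.1 Auxiliary Lemmas

Let $I(m,k)$ be the number of permutations of $[m]$ with no increasing subsequence longer than $k$. The first lemma combines Schur–Weyl duality with Schensted's theorem. The second builds on work of Logan and Shepp.

**Lemma 2 (see [19]).** *The operators that permute the factors of $(\mathbb C^k)^{\otimes m}$ span a space of dimension $I(m,k)$.*

**Lemma 3 ([20, Theorem 1]).** *For every $0<c_0<2$ there is $c_1>0$ such that $I(m,k)\le\mathrm e^{-c_1m}m!$ for all large $m$ and all $k<c_0\sqrt m$.*

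#### A.3.2 Proof of Proposition 3

Let $\mathbf A$ be closed. The complex span of the $\mathbf B_j$ is an algebra of dimension at most $K$ that is closed under conjugate transposition. It is therefore isomorphic to a direct sum of full matrix algebras, each of order at most $k=\lfloor\sqrt K\rfloor$.

Every linear form on a full matrix algebra has the form $\operatorname{tr}(\mathbf Y_0\,\cdot\,)$. So every function in $\mathcal W_L(\mathbf A)$ is a sum of functions
$$\sigma\mapsto\operatorname{tr}(\mathbf Y_0\mathbf Y_{\sigma(1)}\cdots\mathbf Y_{\sigma(L)})=\operatorname{tr}\big(\mathbf P_\sigma(\mathbf Y_0\otimes\cdots\otimes\mathbf Y_L)\big),$$
where $\mathbf Y_j\in\mathbb C^{k\times k}$, and $\mathbf P_\sigma$ is a permutation of the $L+1$ factors that depends only on $\sigma$. By Lemma 2, $\dim\mathcal W_L(\mathbf A)\le I(L+1,k)$.

We have $k<c_0\sqrt{L+1}$ with $c_0=2/\sqrt{1+4\varepsilon}<2$. For large $K$, Lemma 3 gives
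$$\rho_L(\mathbf A)\le(L+1)\mathrm e^{-c_1(L+1)}\le\mathrm e^{-c_1L/2}.$$
Since $K\le4L$, we also have $K^3/L!\le\mathrm e^{-c_1L/2}$ for large $K$. Proposition 1 with $\rho=\mathrm e^{-c_1L/2}$ proves the claim with $c=c_1/7$. ∎

### A.4 Proposition 4

Let $n=K-1$, $\ell=L+1$ and $\lambda=\max\{2,\mathrm e-\varepsilon/2\}$. For large $K$, every length in question has $\ell\le\lambda n<3n$.

Fix $0<\eta<1/4$ such that
$$\theta:=\frac{\lambda}{\mathrm e(1-2\eta)^2}<1,$$
and put $M=\lceil3/\eta\rceil$ and $C_0=8\mathrm eM/\eta$. Then fix $\delta>0$ such that
$$\delta\le\min\{\eta,10^{-3}\},\qquad C_0^2\delta\le\tfrac12,\qquad C_0^{2\delta}\theta^\lambda<1, \tag{6}$$
and put $D=\lfloor\delta n\rfloor$.

Throughout, $n$ is large, and $C$ denotes constants that depend only on $\varepsilon$. All estimates are uniform in $L$. The *positions* are the elements of $\mathbb Z_\ell=\{0,\dots,L\}$. A coloring of a set of positions by $[n]$ is *bounded* if it uses each color at most $M$ times.

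#### A.4.1 Auxiliary Lemmas

We first construct the signed weights. They play the role of a pseudo-distribution, as in [21]. Interpolating in a parameter of the distribution is an idea from the polynomial method [22].

**Lemma 4.** *There is a function $\mu:[n]^{\mathbb Z_\ell}\to\mathbb R$ such that:*

1. *$\mu$ is invariant under permutations of the positions;*
2. *the marginal of $\mu$ on any set of at most $D$ positions is the uniform distribution on injective colorings;*
3. *the marginal of $|\mu|$ on any set of $v$ positions is supported on bounded colorings, and is at most $C_0^D((1-2\eta)n)^{-v}$ at each of them.*

*Proof.* All three properties pass to marginals, so it suffices to construct $\mu$ on $3n$ positions.

For $0\le j\le n$, choose a uniformly random set $J$ of $j$ colors. Fill an urn with $M_k$ balls of color $k$, where $M_k=1$ for $k\in J$ and $M_k=M$ otherwise. The urn holds $T_j=Mn-(M-1)j$ balls.

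For $j\le\eta n$, we have $T_j-3n\ge M(1-2\eta)n$. For these $j$, let $\nu_j$ be the law of the colors in $3n$ draws without replacement, averaged over $J$. This law is exchangeable and supported on bounded colorings. Its marginal on $v$ positions is at most $((1-2\eta)n)^{-v}$ at each point.

Let $x\in[n]^D$ use color $k$ exactly $m_k$ times. The marginal probability of $x$ under $\nu_j$ is $P_x(j)/(T_j)_D$, where
$$P_x(j)=\mathbb E_J\prod_k(M_k)_{m_k}.$$
At most $D$ factors differ from $1$, and each is affine in $\mathbb I(k\in J)$. A given set of $s$ colors lies in $J$ with probability $(j)_s/(n)_s$. Hence, $P_x$ agrees on $\{0,\dots,n\}$ with a polynomial of degree at most $D$. Moreover, $P_x(n)=\mathbb I(x\text{ is injective})$.

Let $q=\lfloor\eta n/D\rfloor$, so that $\eta n/2\le qD\le\eta n$. Lagrange interpolation gives $P_x(n)=\sum_{i=0}^Dc_iP_x(iq)$, where the $c_i$ do not depend on $x$ and
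$$\sum_i|c_i|\le\sum_i\frac{(n/q)^D}{i!\,(D-i)!}\le\Big(\frac{2\mathrm en}{qD}\Big)^D\le\Big(\frac{4\mathrm e}\eta\Big)^D.$$
Define
$$\mu=\sum_{i=0}^Dc_i\,\frac{(T_{iq})_D}{(n)_D}\,\nu_{iq}.$$
Properties 1 and 2 hold by construction. Property 3 follows from $(T_j)_D/(n)_D\le(2M)^D$. ∎

**The Gram matrix.** Identify an ordering $\sigma$ with the $\ell$-cycle $\tau=(0\ \sigma(1)\cdots\sigma(L))$, and set $w_0=1$. Then (5) reads
$$F_\tau(w)=\prod_{i\in\mathbb Z_\ell}S_{w_i,w_{\tau(i)}}.$$
Let $\mathcal F_L$ be the span of the functions $\tau\mapsto F_\tau(w)$, over all $w$ with $w_0=1$. Let $\gamma$ be the cycle $i\mapsto i+1$, and define
$$\Gamma_{\tau'\tau}=n\sum_{w:\,w_0=1}\mu(w)F_{\tau'}(w)F_\tau(w),\qquad\Delta_L=\sum_{\tau\ne\gamma}\Gamma_{\gamma\tau}^2.$$
The next lemma is the standard rank bound for a perturbed identity matrix [23].

**Lemma 5.** $\dim\mathcal F_L\ge(1-\Delta_L)L!$.

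*Proof.* The matrix $\Gamma$ is symmetric, and its rows lie in $\mathcal F_L$. Its diagonal entries are $1$ by Lemma 4(2). Permutations of $1,\dots,L$ act transitively on the $\ell$-cycles by conjugation, and they preserve $\Gamma$ by Lemma 4(1). So every row has squared norm $1+\Delta_L$. The Cauchy–Schwarz inequality for the nonzero eigenvalues gives
$$\operatorname{rank}\Gamma\ge\frac{(\operatorname{tr}\Gamma)^2}{\operatorname{tr}\Gamma^2}=\frac{L!}{1+\Delta_L}\ge(1-\Delta_L)L!.\qquad∎$$

**The difference graph.** For $\tau\ne\gamma$, let $U=\{i:\tau(i)\ne i+1\}$ and $b=|U|$. Then $\tau(U)=U+1$. Also $b\ge3$, since $U$ is the support of the even permutation $\gamma^{-1}\tau$.

Let $H_\tau$ be the directed graph on $V=U\cup(U+1)$ with the *old* arcs $(i,i+1)$ and the *new* arcs $(i,\tau(i))$, for $i\in U$. These $2b$ arcs are distinct, and none is a loop.

Write $v=v(\tau)=|V|=b+a$. Here $a$ is the number of maximal cyclic intervals of $U$, with $a=0$ when $U=\mathbb Z_\ell$. Every in-degree and out-degree is $0$ or $2$, and every total degree is $2$ or $4$. Moreover,
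$$\sum_{i\in V}(4-\deg i)=4a. \tag{7}$$

For an arc $\alpha=(i,j)$, write $w(\alpha)=(w_i,w_j)$. Call two colorings $w,w'$ an *even pair* if each element of $[n]^2$ occurs an even number of times in the list of all $w(\alpha)$ and $w'(\alpha)$, for $\alpha\in H_\tau$.

We have $F_\gamma(w)F_\tau(w)=\prod_{\alpha\in H_\tau}S_{w(\alpha)}$. Averaging over the independent signs gives
$$\mathbb E\,\Gamma_{\gamma\tau}^2=n^2\sum_{w_0=w'_0=1}\mu(w)\mu(w')\,\mathbb I(w,w'\text{ is an even pair}). \tag{8}$$
Evenness depends only on the colors on $V$. We treat small and large $v$ separately.

**Lemma 6.** $\sum_{\tau\neq\gamma:\,v(\tau)<D}\mathbb E\,\Gamma_{\gamma\tau}^2=O(n^{-2})$.

*Proof.* By Lemma 4(2), we may take $w,w'$ in (8) to be independent uniform injections of $V\cup\{0\}$ into $[n]$. By symmetry of the colors, (8) is at most $n$ times the probability that they form an even pair.

Two injections form an even pair exactly when they map $H_\tau$ onto the same arc set. As $H_\tau$ has no isolated vertex, this has probability $|\operatorname{Aut}H_\tau|/(n)_v$.

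The graph $H_\tau$ has at most $\max\{a,1\}$ weak components, which an automorphism permutes. On a component with $s$ vertices, there are then at most $s\le2^s$ choices for the image of one vertex. Along a spanning tree, each further vertex has at most two choices. Hence, $|\operatorname{Aut}H_\tau|\le a!\,4^v$.

For given $a\le b$, the set $U$ is determined by the starting points and lengths of its intervals, so it has at most $\binom\ell a2^b$ choices. Given $U$, there are at most $b!$ choices of $\tau$. Since $(n)_v\ge(n/2)^v$, the sum is at most
$$n\sum_{3\le b<D}\ \sum_{a\le b}\frac{(3n)^a}{a!}\,2^b\,b!\cdot a!\,4^{a+b}\Big(\frac2n\Big)^{a+b}\le2n\sum_{3\le b<D}b!\Big(\frac{384}n\Big)^b.$$
By (6), consecutive terms of the last sum have ratio below $1/2$. The total is therefore $O(n^{-2})$. ∎

**The color graph.** For large $v$, the pairs with $w=w'$ determine the exponential rate. We now measure the cost of departing from them.

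Given an even pair of colorings of $V$, let $Z=\{i:w_i\ne w'_i\}$ and $z=|Z|$. Let $z'$ be the number of distinct sets $\{w_i,w'_i\}$ with $i\in Z$. Call an arc *active* if it has an endpoint in $Z$, and let $m$ be the number of active arcs. The degree bounds give $z\le m\le4z$.

The *color graph* is the multigraph on $[n]^2$ with one edge $\{w(\alpha),w'(\alpha)\}$ for each active arc $\alpha$. Let $\kappa$ be its number of components, ignoring isolated vertices.

**Lemma 7.** *Every even pair satisfies $\Lambda:=m+a-\kappa-z'\ge(a+z)/13$.*

*Proof.* An arc is inactive exactly when $w(\alpha)=w'(\alpha)$. So the color graph has no loops, and all its degrees are even. Each component therefore has at least two edges, and a component with exactly two edges consists of parallel edges.

Let $m_3$ count the edges in components with at least three edges. Then $\kappa\le m/2-m_3/6$, and
$$\Lambda\ge m/2+m_3/6+a-z'. \tag{9}$$
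Let $m_1$ count the arcs with exactly one endpoint in $Z$. By (7),
$$2m-m_1=\sum_{i\in Z}\deg i\ge4z-4a.$$
Substituting this into (9) gives
$$\Lambda\ge(z-z')+m_1/4+m_3/6. \tag{10}$$

Call $i\in Z$ a *twin* if another position has the same set $\{w_i,w'_i\}$. There are at most $2(z-z')$ twins.

Suppose that $\alpha$ has both endpoints in $Z$ and forms a two-edge component with $\alpha'$. The tails of $\alpha$ and $\alpha'$ have the same set of colors, and so do their heads. Since $\alpha\ne\alpha'$, an endpoint of $\alpha$ is a twin. There are thus at most $8(z-z')$ such arcs, and
$$m\le m_1+m_3+8(z-z').$$
With (10), this gives $\Lambda\ge m/8\ge z/8$. From (9), we also get $\Lambda\ge a-z/2$. Hence, $z\le8\Lambda$ and $a\le5\Lambda$. ∎

**Lemma 8.** *Let $D\le v\le\ell$. The number of triples $(\tau,w,w')$ in which $v(\tau)=v$ and $w,w'$ are an even pair of bounded colorings of $V$ is at most $\mathrm e^{o(n)}\,v!\,n^v$.*

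*Proof.* Let $W$ be the set of endpoints of the active arcs. Then $Z\subseteq W$ and $\omega:=|W|\le5z$. Let $m_0\le2z$ be the number of old active arcs.

The parameters $a,z,z',m,m_0,\kappa,\omega$ have only polynomially many values, so we fix them. Put $y=a+z$. If $y=0$, then $V=\mathbb Z_\ell$ and $w=w'$, and the count is at most $v!\,n^v$.

Otherwise, put $X=6n/y\ge1$. For every integer $k\ge0$,
$$(3n)^k/k!\le X^ky^k/k!\le X^k\mathrm e^y. \tag{11}$$

*Step 1: the sets $U$, $Z$ and $W$.* The set $U$ is determined by its $2a$ boundary points and one bit. By (11), the three sets have at most
$$2\binom\ell{2a}\binom\ell z\binom\ell\omega\le C^yX^{6y}$$
choices. They determine $V$ and the old active arcs.

*Step 2: the colors on $W$ and the new active arcs.* We first count with the old arcs left free. Let $\mathcal T$ be the set of all quadruples $(w,w',E_0,E_1)$ such that:

- $w,w'$ are bounded colorings of $W$ with exactly $z'$ distinct two-element sets $\{w_i,w'_i\}$;
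- $E_0,E_1$ are disjoint sets of arcs on $W$, each with out-degrees at most one, and with $m$ arcs in total;
- the multigraph with edges $\{w(\alpha),w'(\alpha)\}$, for $\alpha\in E_0\cup E_1$, has $\kappa$ components, ignoring isolated vertices.

There are at most $n^\omega$ choices of $w$. Reveal $w'$ one position at a time. Either $w'_i=w_i$, or $\{w_i,w'_i\}$ is one of at most $2M$ earlier two-element sets containing $w_i$, or it is a new two-element set. The last case occurs $z'$ times. So $w'$ has at most $(2M+2)^\omega n^{z'}$ choices.

Next, choose one arc from each component. Specifying their tails with multiplicity, and then their heads, gives at most $3^\omega(3n)^\kappa$ choices.

The other arcs are found by exploring the components from these arcs. For a known arc $\alpha$, boundedness leaves at most $4M^2$ ordered pairs $\alpha'\in W^2$ for which $\{w(\alpha'),w'(\alpha')\}$ meets $\{w(\alpha),w'(\alpha)\}$. Recording which of them are arcs gives at most $2^{4M^2m}$ choices overall. Splitting the arcs into $E_0$ and $E_1$ gives at most $2^m$ more. As $\kappa\le m\le4z$ and $\omega\le5z$,
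$$|\mathcal T|\le C^yn^{\omega+z'+\kappa}.$$

Now we use the fact that $E_0$ is prescribed. The set $\mathcal T$ is invariant under permutations of $W$, so all relabeled copies of $E_0$ occur in it equally often. The prescribed graph $(W,E_0)$ is either the whole cycle $\gamma$, or a disjoint union of $\omega-m_0$ directed paths, counting isolated vertices as paths.

In the first case it has $m_0!/\ell$ distinct copies. In the second it has at least $\omega!/(\omega-m_0)!\ge m_0!$. By (11), the number of choices in this step is at most
$$\ell\,|\mathcal T|/m_0!\le\ell\,C^yX^{2y}\,n^{\omega+z'+\kappa-m_0}.$$

*Step 3: the remaining colors and arcs.* On $V\setminus W$ we have $w=w'$, which gives at most $n^{v-\omega}$ choices.

There are $m-m_0\le2z$ new active arcs. So $v-k$ new arcs remain, where $k=a+m-m_0\le2y$. They match a known set of tails with a known set of heads. Using $(v)_k\ge(v/\mathrm e)^k$ and $v\ge\delta n/2$, they have at most
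$$(v-k)!\le v!\,(\mathrm e/v)^k\le C^y\,v!\,n^{-(a+m-m_0)}$$
choices.

Multiplying the three steps and applying Lemma 7, the count is at most
$$\ell\,v!\,n^{v-\Lambda}\,C^yX^{8y}\le\ell\,v!\,n^v\big(CX^8n^{-1/13}\big)^y.$$
The last factor equals $(y_0/y)^{8y}$ with $y_0=6C^{1/8}n^{103/104}$. For every $y>0$, it is at most $\mathrm e^{8y_0/\mathrm e}=\mathrm e^{o(n)}$. ∎

**Lemma 9.** $\mathbb E\,\Delta_L=O(n^{-2})$.

*Proof.* Lemma 6 covers $v<D$. For $D\le v\le\ell$, replace $\mu$ by $|\mu|$ in (8), and drop the condition $w_0=w'_0=1$. Lemma 4(3), Lemma 8 and Stirling's formula give
$$\sum_{\tau:\,v(\tau)=v}\mathbb E\,\Gamma_{\gamma\tau}^2\le\frac{n^2\,C_0^{2D}\,\mathrm e^{o(n)}\,v!\,n^v}{((1-2\eta)n)^{2v}}\le\mathrm e^{o(n)}\,C_0^{2D}\Big(\frac{\theta v}{\lambda n}\Big)^v.$$
The function $C_0^{2D}(\theta v/(\lambda n))^v$ is log-convex in $v$, so its maximum on $[D,\lambda n]$ is at an endpoint. At $v=D$ it is at most $(C_0^2\delta)^D$. At $v=\lambda n$ it is at most $(C_0^{2\delta}\theta^\lambda)^n$. Both are $\mathrm e^{-\Omega(n)}$ by (6), and so is the sum over $v\ge D$. ∎

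#### A.4.2 Proof of Proposition 4

*Choice of $\mathbf S$.* There are fewer than $3n$ lengths in question. By Lemma 9 and Markov's inequality, $\sum_L\Delta_L\le C/K$ with probability at least $0.95$. By Komlós's theorem [24], a uniform $n\times n$ sign matrix is nonsingular with probability tending to $1$. For large $K$, both events hold with probability at least $0.9$. Fix such an $\mathbf S$.

Each of $1,\dots,K$ occurs in (4) up to sign, and $\det\mathbf A_{\mathbf S}=K!\det\mathbf S\ne0$. This proves part 1.

*Choice of the paths to fit.* By Lemma 5, each length $L$ has a set $\mathcal I_L\subseteq\mathfrak S_L$ of at least $(1-C/K)L!$ orderings on which the functions in $\mathcal F_L$ take arbitrary values. Since $F_{\pi\sigma}(w)=F_\sigma(w\circ\pi)$, every translate $\pi\mathcal I_L$ has the same property.

Consider a set $J$ of $L$ relations, and identify it with $[L]$. A uniformly random translate misses any given ordering with probability at most $C/K$. So some translate $\mathcal I_J$ misses at most a $C/K$ fraction of the triples in $\mathcal Q$ whose relation set is $J$.

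Choose such a translate for every $J$, and call the paths in these translates *good*. It suffices to make $f_{\mathbf A_{\mathbf S}}(h,p,t)=G(h,p,t)$ for all entities $h,t$ and all good paths $p$.

*Construction of the slices.* For each $J$, $h$ and $t$, choose real coefficients $c_w$ such that
$$G(h,\sigma,t)=\sum_{w\in[n]^L}c_wF_\sigma(w)\qquad\text{for all }\sigma\in\mathcal I_J.$$
Let $\boldsymbol\psi=(S_{11},\dots,S_{n1},0)^\top$. For each $w$ and each $s\in\{\pm1\}^L$, add one slice in which:

- relation $j\in J$ has the vector $s_j\mathbf u_{w_j}$;
- every relation outside $J$ has the vector $\mathbf 0$;
- entity $x$ has the vector $\mathbb I(x=h)\,\mathbf u_K+2^{-L}c_w\,s_1\cdots s_L\,\mathbb I(x=t)\,\boldsymbol\psi$.

Consider a triple $(x,p,x')$, where $p$ is simple with relation set $J'$. These slices contribute nothing unless $J'\subseteq J$. In that case, let $\mathbf B_p$ be the product of the matrices $\mathbf B_{w_j}$ along $p$. By (4), $\mathbf B_p\mathbf u_K=\mathbf 0$. The slice $(w,s)$ therefore contributes
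$$\mathbb I(x'=t)\Big(\prod_{j\in J'}s_j\Big)\Big(\mathbb I(x=h)\,2^{-L}c_w\,s_1\cdots s_L\,\mathbf u_K^\top\mathbf B_p\boldsymbol\psi+\mathbb I(x=t)\,4^{-L}c_w^2\,\boldsymbol\psi^\top\mathbf B_p\boldsymbol\psi\Big).$$

Sum this over $s$. The second term vanishes because $J'$ is nonempty. The first term vanishes unless $J'=J$. In that case $p$ is an ordering $\sigma$ of $J$, and $\mathbf u_K^\top\mathbf B_p\boldsymbol\psi=F_\sigma(w)$ by (4).

Thus, the slices for $(J,h,t)$ add $\sum_wc_wF_\sigma(w)$ to the score of $(h,\sigma,t)$, and change no other score of a simple path. The computation also covers $h=t$. Taking all the slices together fits every good path, so every triple in $\mathcal Q$ with a good path has rank $1$.

*Dimension.* The ranks depend on at most $|\mathcal E||\mathcal Q|$ scores, and the vector of these scores is the sum of the contributions of the slices. By Carathéodory's theorem for cones, it is a nonnegative combination of at most $|\mathcal E||\mathcal Q|$ such contributions. Keep only those slices, and multiply their entity vectors by the square roots of the coefficients. This gives $d\le K|\mathcal E||\mathcal Q|$ and proves part 2. ∎
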